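# INDUCTIVE REMOVAL OF DEGENERACY FROM BOUNDED MIXED-INTEGER CONVEX PROGRAMS, WITH NEAR-SHARP RADON AND TVERBERG BOUNDS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $S$ be a closed subset of Euclidean space with finite Helly number $h$. The main example is the mixed-integer space $\mathbb Z^a\times\mathbb R^q$, for which $h=2^a(q+1)$. We show by induction on the constraints that the ties in any bounded convex program over $S$ can be broken consistently, so that every subsystem has exactly one basis. This basis has at most $h-1$ constraints if the subsystem is feasible, and at most $h$ if it is not.

The resulting structure yields a partition theorem. For every prime $p$, any $ph$ points of $S$ can be divided into $p$ parts whose convex hulls share a point of $S$, whereas $(p-1)h$ points do not always suffice. This determines the Radon number and all Tverberg numbers of $S$ within a factor of two, and the latter asymptotically as the number of parts grows. For integer and mixed-integer spaces, the earlier general bounds left a gap of order $a$. In particular, the Radon number of $\mathbb Z^a$ is $\Theta(2^a)$.

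# INDUCTIVE REMOVAL OF DEGENERACY FROM BOUNDED MIXED-INTEGER CONVEX PROGRAMS, WITH NEAR-SHARP RADON AND TVERBERG BOUNDS

A degenerate linear program becomes nondegenerate under a slight change of its constant terms [2, 3]. Dantzig [1] showed that, for proving termination of the simplex method, this device can be replaced by an induction in which constants are changed by finite amounts. With integer variables, slight changes no longer remove degeneracy. We shall see that an induction does.

Throughout, $S\subseteq\mathbb R^k$ is a closed set with at least two points. Its *Helly number* $h$ is the least integer such that every finite family of convex sets with no common point in $S$ has a subfamily of at most $h$ sets with none. We assume that $h$ is finite; clearly $h\ge2$. It equals $2^a$ for $\mathbb Z^a$ [4, 5, 6] and $2^a(q+1)$ for $\mathbb Z^a\times\mathbb R^q$ [7, 8].

A *bounded convex program over* $S$ is a problem

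$$
\text{minimize } g_0(y)\quad\text{subject to}\quad g_j(y)\le b_j\ \ (j\in H),\qquad y\in X=S\cap C_0. \tag{1}
$$

Here $H=\{1,\dots,n\}$, the functions $g_j:\mathbb R^k\to\mathbb R$ are convex, $C_0$ is compact and convex, and $X$ is nonempty. For a subsystem $G\subseteq H$, let $w(G)$ be the lexicographic minimum of $(g_0(y),y_1,\dots,y_k)$ over the points of $X$ satisfying $G$. Put $w(G)=\infty$ if $G$ is infeasible.

The function $w$ is of *LP type* [9]. This means that $F\subseteq G$ implies $w(F)\le w(G)$, and that when equality holds, every constraint whose addition raises $w(G)$ also raises $w(F)$. A *basis* is a set whose proper subsets all have smaller value, and a basis *of* $G$ is a basis contained in $G$ with the same value as $G$. An LP-type function is *nondegenerate* if distinct bases have distinct values. An LP-type function $w^*$ is a *refinement* of $w$ if $w(F)<w(G)$ always implies $w^*(F)<w^*(G)$.

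Matoušek [10] introduced nondegenerate refinements as the combinatorial form of perturbation. The difficulty is to keep the bases small. For abstract LP-type functions, the largest basis size may have to grow, indeed at least to double [11, 12].

For an example, take $X=\{0,1\}^2$ and the four constraints $y_1\ge\frac13$, $y_1\le\frac23$, $y_2\ge\frac13$, $y_2\le\frac23$. The first two form an infeasible basis, and so do the last two. No small change of these constraints breaks the tie.

Our first result is the following.

**Theorem 1:** *For every bounded convex program over $S$, the function $w$ has a nondegenerate refinement in which feasible bases have at most $h-1$ elements and infeasible bases have at most $h$. For no $S$ can either bound be lowered.*

The *Tverberg number* $\tau_m(S)$ is the least $N$ such that any $N$ points of $S$, repetitions allowed, can be divided into $m$ parts whose convex hulls share a point of $S$. The *Radon number* is $\tau_2(S)$. From Theorem 1 we shall deduce that the Helly number nearly determines all of these.

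**Theorem 2:** *Let $S$ be closed with finite Helly number $h\ge2$. Let $m\ge2$, and let $p$ be the least prime with $p\ge m$. Then*

$$
(m-1)h+1\ \le\ \tau_m(S)\ \le\ ph .
$$

By Bertrand's postulate $p\le2(m-1)$, so the two sides differ by a factor less than two. By the prime number theorem their ratio tends to one as $m\to\infty$, uniformly in $S$.

The lower bound is standard. For the lattice, Onn [13] showed that the Radon number lies between $\Omega(2^a)$ and $O(a2^a)$, and Averkov and Weismantel [8] gave bounds for mixed-integer spaces. The best general Tverberg bound known to us for $\mathbb Z^a\times\mathbb R^q$, with $a\ge1$, is $(m-1)ah+1$ [14, 15]. Theorem 2 removes the factor $a$ and gives

$$
\tau_2(\mathbb Z^a)\le 2^{a+1}.
$$

Already for $a=3$ this lowers the bound 17 of Bezdek and Blokhuis [16] to 16.

For linear data, the refinement can be computed by solving programs of the same kind.

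**Theorem 3:** *Let $S=\mathbb Z^a\times\mathbb R^q$, let (1) have rational linear data, and let $C_0$ be a polytope given by rational inequalities. The refinement in Theorem 1 can be chosen so that the value and basis of any subsystem are found in polynomial time, apart from solving $n+1$ mixed-integer linear programs of polynomial size in the same variables. For fixed $a$, the whole computation is polynomial.*

Several ingredients come from earlier work. Relaxing a constraint until it reaches a new point is the device of Bell [5] and Scarf [6]. What we add is that the relaxations can be made consistently for all subsystems at once, over any closed $S$. For finite $X$, related decompositions occur in Apel's work on generic monomial ideals [17]. The last step in the proof of Theorem 2 is a chain-level form of Dold's argument [18], and corresponds to Karasev's Tverberg theorem for maps into spaces of bounded dimension [19]. For discrete $S$, the contractible complex of free sets [20] could replace our Lemma 3, although we have not seen this application made.

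**Proof of Theorem 1:** For $j\in H$ write $C_j=\{y:g_j(y)\le b_j\}$. For $G\subseteq H$ write

$$
C(G)=\bigcap_{j\in G}C_j,\qquad G_{>j}=\{i\in G:i>j\},
$$

with $C(\emptyset)=\mathbb R^k$. For $0\le j\le n$, let $<_j$ order the points of $\mathbb R^k$ lexicographically by $(g_j(y),y_1,\dots,y_k)$. Place the symbol $\infty$ after all points.

Every nonempty compact set has a $<_j$-least point. Moreover, the points preceding a given point $z$ form a convex set. Indeed, at a proper convex combination of two such points, $g_j$ is at most $g_j(z)$. Equality requires both points to have the value $g_j(z)$. In that case both precede $z$ in their coordinates, and so does the combination.

In stages $j=0,1,\dots,n$ we assign to every subsystem $G$ an entry $z_j(G)\in X\cup\{\infty\}$. The entries before stage $j$ form the *history* of $G$ at that stage. At stage 0 the history is empty, and we put $W_0(G)=X$.

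**Inductive Assumption:** *At the start of stage $j$, every subsystem $G$ has a compact set $W_j(G)\subseteq X$ which depends only on its history. If $j\ge1$, then*

$$
W_j(G)\cap C(G_{>j-1})=\emptyset . \tag{2}
$$

To carry out stage $j$, put

$$
Y_j(G)=W_j(G)\cap C(G_{>j}).
$$

Let $z_j(G)$ be the $<_j$-least point of $Y_j(G)$, or $\infty$ if this set is empty. Thus $z_0(G)$ is the optimal solution of $G$, when there is one. By (2),

$$
\text{if } j\ge1 \text{ and } z_j(G)\ne\infty,\quad\text{then } j\in G \text{ and } z_j(G)\notin C_j. \tag{3}
$$

**Lemma 1:** *Fix a history at stage $j$, and a point $z$ which is the next entry of some subsystem with that history. There is a closed convex set $K$ with the following properties.*

*(a) If $F$ has this history and $z\in Y_j(F)$, then $z_j(F)=z$ if and only if $Y_j(F)\cap K=\emptyset$.*

*(b) If $j\ge1$, then $X\cap C_j\subseteq K$.*

**Proof:** Take the finitely many points $z_j(F)$ which precede $z$, where $F$ ranges over the subsystems with this history. If $j\ge1$, add the compact set $C_0\cap C_j$. Let $K$ be the convex hull. It is compact, possibly empty, and satisfies (b).

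For $j\ge1$ we have $g_j(z)>b_j$ by (3), so all points of $C_j$ precede $z$. Since the predecessors of $z$ form a convex set, all points of $K$ precede $z$. Hence $Y_j(F)$ misses $K$ if its least point is $z$. If $z$ belongs to $Y_j(F)$ but is not least, then $z_j(F)\in Y_j(F)\cap K$. This proves the lemma.

Choose one such $K$ for each history and each point $z$ that can follow it, and call it their *cut*. If $z_j(G)\ne\infty$, intersect $W_j(G)$ with the corresponding cut to obtain $W_{j+1}(G)$. Otherwise put $W_{j+1}(G)=W_j(G)$. In the first case (2) holds for $j+1$ by (a), and in the second it holds because $Y_j(G)$ is empty. The inductive step is complete. After the last stage, (2) reads

$$
W_{n+1}(G)=\emptyset. \tag{4}
$$

Define the *record* of $G$ to be

$$
w^*(G)=\bigl(z_0(G),\dots,z_n(G)\bigr).
$$

Compare two records by $<_j$ at the first position $j$ where they differ. If $F\subseteq G$, then at that position $Y_j(G)\subseteq Y_j(F)$, so $w^*(F)\le w^*(G)$. The first entry shows that $w(F)<w(G)$ implies $w^*(F)<w^*(G)$.

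**Lemma 2:** *Let $(z_0,\dots,z_n)$ be the record of some subsystem. Put*

$$
J=\{j:z_j\ne\infty\},\qquad B=J\setminus\{0\},\qquad
T=\{e\in H: z_j\in C_e \text{ for all } j\in J \text{ with } j<e\}.
$$

*The subsystems with this record are exactly the sets $F$ with $B\subseteq F\subseteq T$. Moreover, $|J|\le h$.*

**Proof:** Let $W_j$, and $K_j$ for $j\in J$, be the sets and cuts belonging to this record. A subsystem with this record contains $B$ by (3). It is contained in $T$ by the definition of $Y_j$. In particular $B\subseteq T$.

Conversely, let $B\subseteq F\subseteq T$, and suppose that $F$ agrees with the record before stage $j$. We claim that

$$
W_{j+1}\cap C(F_{>j})=\emptyset. \tag{5}
$$

A point of this set lies in $X\cap C_l$ for every $l\in J$ with $l>j$, because $B\subseteq F$. By (b) it lies in all the later cuts. It therefore lies in $W_{n+1}$, contrary to (4).

If $z_j=\infty$, then (5) says that $Y_j(F)$ is empty, so $z_j(F)=\infty$. Otherwise $z_j\in Y_j(F)$ because $F\subseteq T$, and (5) says that $Y_j(F)$ misses $K_j$. By (a), $z_j(F)=z_j$. Thus $F$ agrees with the record at every stage.

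By (4), the convex sets $C_0\cap K_l$, $l\in J$, have no common point in $S$. However, for each $i\in J$ the point $z_i$ lies in all those with $l\ne i$. For $l<i$ this holds because $z_i\in W_i$. For $l>i$ we have $l\in B\subseteq T$, so $z_i\in X\cap C_l\subseteq K_l$. Every proper subfamily thus has a common point in $S$, and hence $|J|\le h$. This proves the lemma.

Write $[B,T]$ for the interval of subsystems in Lemma 2. Adding a constraint $e$ to any member of this interval raises $w^*$ exactly when $e\notin T$. Hence $w^*$ is of LP type. The only basis in the interval is $B$, so $w^*$ is nondegenerate. Finally, $0\in J$ exactly when the subsystems in the interval are feasible. This gives the bounds $h-1$ and $h$.

For sharpness, take $h$ convex sets with no common point in $S$, any $h-1$ of which have one. Choose $x_i\in S$ in all but the $i$-th set, and put

$$
P_j=\operatorname{conv}\{x_i:i\ne j\},\qquad j=1,\dots,h. \tag{6}
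$$

These polytopes also have no common point in $S$. Let $C_0=\operatorname{conv}\{x_1,\dots,x_h\}$. The $h$ constraints $\operatorname{dist}(y,P_j)\le0$ form a minimal infeasible system, and hence a basis in every refinement. If instead $\operatorname{dist}(y,P_h)$ is the objective, the other $h-1$ constraints have a positive optimum, which falls to zero when any one of them is dropped. They form a feasible basis in every refinement. Q.E.D.

The theorem preserves the bound on basis size valid for all programs over $S$. A particular program with smaller bases may still need larger ones after refinement. In the example with four constraints, the seven infeasible subsystems cannot be divided into two intervals with two-element bases.

Theorem 1 supplies the chains of basis changes familiar from the simplex method.

**Corollary 1:** *Let $d=h-1$ if (1) is feasible and $d=h$ otherwise, and suppose $n\ge d$. The $d$-subsets of $H$ can be linearly ordered, consistently with $w$, so that the following holds in every subsystem $G$ with $|G|\ge d$. The last $d$-subset of $G$ has value $w(G)$, and every other one can be changed to a later one by a single exchange within $G$. In particular, any two $d$-subsets of value $w(H)$ are joined, within their union, by single exchanges that preserve this value.*

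**Proof:** Order the $d$-subsets by $w^*$, then by the sum of their indices, and then arbitrarily. Let $D\subseteq G$ admit no improving exchange within $G$, and let $[B,T]$ be its interval.

If some $e\in G$ were outside $T$, we could extend the basis of $D\cup\{e\}$ to a $d$-subset of $D\cup\{e\}$. That would be an improving exchange. Hence $G\subseteq T$, so $w(D)=w(G)$ and $B$ is the basis of $G$. Exchanges within $G$ that keep $B$ preserve $w^*$, so $D\setminus B$ consists of the largest indices in $G\setminus B$. Thus $D$ is unique, and it must be the last $d$-subset of $G$.

For the final assertion, let $G$ be the union of the two sets and improve both until they coincide. Q.E.D.

A simplicial complex is *$d$-collapsible* if it can be removed entirely by steps of the following kind: choose a face with at most $d$ vertices that lies in only one maximal face, and delete all faces containing it. Wegner [21] proved the next statement for $S=\mathbb R^k$. Convex lattice sets were treated by a related argument in [22], and we claim no priority for that case.

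**Corollary 2:** *For any finite family of convex sets in $\mathbb R^k$, the subfamilies having a common point in $S$ form an $(h-1)$-collapsible complex.*

**Proof:** Choose a common point in $S$ for each such subfamily, including the empty one. Replace each set by the convex hull of the chosen points it contains, discarding sets that miss $S$. This does not change the complex. Let $C_0$ be the hull of all chosen points, and use the distances to the polytopes as constraint functions, with $b_j=0$ and $g_0=0$.

Delete the feasible intervals $[B,T]$ in decreasing order of $w^*$. At each step, monotonicity shows that the remaining faces containing $B$ are exactly those in $[B,T]$. Also $|B|\le h-1$. Q.E.D.

For Theorem 2 we use the same intervals in increasing order, attaching one cone for each basis.

All chain complexes below are over a fixed field and carry an augmentation $\varepsilon$ in degree zero. *Acyclic* means that the augmented complex is exact. We use the following elementary carrier principle. Suppose that to each nonempty face $U$ of a simplex there is assigned an acyclic subcomplex of a given complex, and that these subcomplexes increase with $U$. Then there is an augmentation-preserving chain map $\varphi$ taking each oriented face into its assigned subcomplex. To construct it, choose a chain of augmentation one for each vertex, and then solve $\partial\varphi(U)=\varphi(\partial U)$ in order of increasing $|U|$.

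A *labelled complex* is a finite-dimensional chain complex with a homogeneous vector-space basis, whose members we call *cells*. Each cell $c$ has a label $\lambda(c)\subseteq H$, and every cell occurring in $\partial c$ has a label containing $\lambda(c)$. If $L$ is such a complex, the cells whose labels contain $G$ span a subcomplex $L(G)$.

**Lemma 3:** *For every program (1) there is a labelled complex $L$, confined to degrees $0,\dots,h-1$, such that every label is feasible and $L(G)$ is acyclic for every feasible $G$.*

**Proof:** List the feasible intervals in increasing order of $w^*$. Let $\mathcal N$ be the union of those already treated. By monotonicity it is closed under taking subsets. Suppose that $L'$ has its labels in $\mathcal N$ and that $L'(G)$ is acyclic for every $G\in\mathcal N$. Initially $\mathcal N$ is empty and $L'=0$.

Let $[B,T]$ be the next interval. For nonempty $U\subseteq B$, the set $T\setminus U$ is a subset of $T$ outside this interval, so it belongs to $\mathcal N$. The carrier principle gives a chain map $\varphi$ from the simplex on $B$ into $L'$ with

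$$
\varphi(U)\in L'(T\setminus U).
$$

Form $L$ by adding, for every $U\subseteq B$, a cell $e_U$ of degree $|U|$ and label $T\setminus U$. Put

$$
\varepsilon(e_\emptyset)=1,\qquad \partial e_U=\varphi(U)-e_{\partial U}\quad(U\ne\emptyset).
$$

Here $e$ is extended linearly, and the boundary of a vertex is the empty face. Since $\varphi$ is an augmentation-preserving chain map, we have $\partial^2=0$ and $\varepsilon\partial=0$. The labels satisfy the required inclusions, and the new degrees are at most $|B|\le h-1$.

If $G\in[B,T]$, then no old label contains $G$, and the only new label containing it is that of $e_\emptyset$. Thus $L(G)$ is acyclic.

If $G\in\mathcal N$ and $G\not\subseteq T$, then $L(G)=L'(G)$.

If $G\in\mathcal N$ and $G\subseteq T$, then $B\setminus G$ is nonempty. The new cells of $L(G)$ are the $e_U$ with $U\subseteq B\setminus G$. Up to sign and a shift of degree, $L(G)/L'(G)$ is the augmented chain complex of the simplex on $B\setminus G$. That complex is exact, so $L(G)$ is again acyclic. The lemma follows by induction.

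**Proof of Theorem 2:** For the lower bound, take $m-1$ copies of each of the points $x_1,\dots,x_h$ in (6). In any division into $m$ parts, and for each $j$, some part has no copy of $x_j$. Its hull lies in $P_j$. A point common to all the hulls therefore lies in every $P_j$, and so is not in $S$.

For the upper bound, take $N=ph$ points $x_1,\dots,x_N$ of $S$. It suffices to find $p$ disjoint nonempty sets of indices whose hulls share a point of $S$, since we may then merge parts and distribute the unused points. Suppose that there are no such sets.

Form a program (1) with objective zero, with $C_0$ the hull of all the points, and with one constraint

$$
\operatorname{dist}\bigl(y,\operatorname{conv}\{x_i:i\in A\}\bigr)\le0
$$

for each nonempty $A\subseteq\{1,\dots,N\}$. We name this constraint $A$. Our supposition says that any $p$ pairwise disjoint sets $A_1,\dots,A_p$ form an infeasible subsystem.

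Let $L$ be the complex of Lemma 3 over the field $\mathbb F_p$. The subsystem $G_A=\{A':A'\supseteq A\}$ is feasible, because any $x_i$ with $i\in A$ satisfies it. The acyclic complexes $L(G_A)$ increase with $A$. Hence there is an augmentation-preserving chain map $\psi$ from the simplex on $\{1,\dots,N\}$ into $L$ with $\psi(A)\in L(G_A)$. In particular, the constraint $A$ belongs to the label of every cell occurring in $\psi(A)$.

Let $\rho$ cyclically permute the factors of a $p$-fold tensor power, with the usual signs. It is a chain map, preserves the augmentation, satisfies $\rho^p=1$, and commutes with $\psi^{\otimes p}$. Put

$$
\sigma_i=\begin{cases}\rho-1,& i \text{ odd},\\ 1+\rho+\dots+\rho^{p-1},& i\text{ even},\end{cases}
\qquad\qquad r=p(h-1).
$$

Then $\sigma_{i+1}\sigma_i=0$.

Let $E$ be the complex spanned by the tensors $A_1\otimes\dots\otimes A_p$ of pairwise disjoint nonempty faces of the simplex. This is the cellular chain complex of its $p$-fold deleted product. For a simplex with $N$ vertices, that space is $(N-p-1)$-connected [23]. Thus the reduced homology of $E$ vanishes in degrees less than $r=N-p$.

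Start with a vertex $c_0$ of $E$. The chain $\sigma_1c_0$ has augmentation zero, so it is the boundary of a chain $c_1$. Then $\sigma_2c_1$ is a cycle, and we can continue. We obtain chains $c_i$ of degree $i$ with $\partial c_i=\sigma_ic_{i-1}$ for $1\le i\le r$. Their images $u_i=\psi^{\otimes p}(c_i)$ satisfy

$$
\varepsilon(u_0)=1,\qquad \partial u_i=\sigma_iu_{i-1}\quad(1\le i\le r). \tag{7}
$$

Let $M\subseteq L^{\otimes p}$ be spanned by the tensors of cells whose $p$ labels have an infeasible union. It is invariant under $\rho$, and it is a subcomplex because labels only grow on passing to a boundary. By our supposition, $\psi^{\otimes p}$ maps $E$ into $M$. Hence all the $u_i$ lie in $M$.

No tensor of $p$ equal cells lies in $M$, because each single label is feasible. Since $p$ is prime, $\rho$ permutes the spanning tensors of $M$, up to sign, in orbits of length $p$. Each degree of $M$ is therefore a free module over $\mathbb F_p[\rho]/((\rho-1)^p)$. In this ring $1+\rho+\dots+\rho^{p-1}=(\rho-1)^{p-1}$. Consequently,

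$$
\ker\sigma_{i+1}=\operatorname{im}\sigma_i\quad\text{in each degree of } M. \tag{8}
$$

Now $L=L(\emptyset)$ is acyclic. By the Künneth formula, $L^{\otimes p}$ has no homology in positive degrees. It has no chains above degree $r$, so it has no nonzero cycles in degree $r$. By (7), $\sigma_{r+1}u_r$ is such a cycle and must vanish. By (8), $u_r=\sigma_rv_r$ for some $v_r\in M$.

Put $v_{r+1}=0$. We show by descending induction that there are chains $v_i\in M$ with

$$
u_i=\partial v_{i+1}+\sigma_iv_i\qquad(0\le i\le r). \tag{9}
$$

If (9) holds for some $i\ge1$, taking boundaries gives $\sigma_i(u_{i-1}-\partial v_i)=0$. Then (8) supplies $v_{i-1}$.

Finally, apply the augmentation to (9) with $i=0$. We obtain

$$
1=\varepsilon(u_0)=\varepsilon(\sigma_0v_0)=p\,\varepsilon(v_0)=0,
$$

a contradiction. Q.E.D.

It remains to choose the cuts economically when the data are linear.

**Proof of Theorem 3:** Clear denominators. Below, a *small* number is a sufficiently small negative power of two of polynomial length, chosen after the numbers that precede it. We use the standard size and sensitivity estimates for rational linear programs [24, Chapter 10]. A *slice* is a polytope obtained by fixing the integer variables.

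We first prepare the data. Each optimal solution of a subsystem is a vertex of a slice, and all such vertices have polynomial length. Add $\eta y_1+\dots+\eta^ky_k$ to $g_0$, with $\eta$ small. The objective value alone now orders these vertices as $<_0$ did, with gaps at least $2^{-\mathrm{poly}}$.

Number all rows $i=1,2,\dots$, including the objective and the inequalities of $C_0$. Raise every right-hand side by a small $\beta<\frac12$. Add $\theta(i,i^2,\dots,i^q)$ to the continuous coefficients of row $i$. Choose $\theta$ small enough that no row changes by more than $\beta$ on the polytope $C_0^+$ obtained by raising the original right-hand sides of $C_0$ by one.

The new bounding polyhedron contains $C_0$. Its points in $C_0^+$ exceed the old right-hand sides by at most $2\beta<1$, so by convexity it has no points outside $C_0^+$. Thus the new feasible region of each subsystem contains the old one, and is contained in the old one relaxed by $2\beta$. In any slice, such a relaxation does not create feasibility and changes the optimum by at most $2^{\mathrm{poly}}\beta$. Hence feasibility is unchanged, and every strict inequality between values of $w$ becomes a strict inequality between the new optimal objective values.

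Each $q\times q$ minor of the continuous coefficients is a polynomial in $\theta$ whose leading coefficient is a nonzero multiple of a Vandermonde determinant. For small $\theta$, none of these minors vanishes. Clear denominators again, and let the integer $\Delta\ge1$ bound their absolute values. Choose an integral linear function $\ell$ of the integer variables which distinguishes their possible values in $X$, and an integer $\Lambda\ge1$ with $|\ell|\le\Lambda$ on $X$. All these data can be taken of polynomial length.

We now run the induction on the new program. Its proof allows the order at stage $j$ to depend on the history, provided least points exist and the cuts satisfy (a) and (b). Suppose that the earlier cuts have the form $g_i+\delta_i\ell\le\gamma_i$. Let $Q$ be the least common denominator of the numbers $\delta_i,\gamma_i$, with $Q=1$ initially. Put

$$
\delta_j=\frac1{4\Lambda Q\Delta^2},\qquad f=g_j+\delta_j\ell,
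$$

and order points first by $f$ and then by their coordinates.

Consider the vertices of the slices of all sets $Y_j(F)$ with this history. By Cramer's rule, the value of $g_j$ at such a vertex is a fraction with denominator $QD$ for some positive integer $D\le\Delta$. Two such values, or one such value and $b_j$, are therefore equal or differ by at least $1/(Q\Delta^2)=4\Lambda\delta_j$. It follows that $f$ preserves the strict comparisons made by $g_j$ at these vertices. In particular, stage 0 ensures that the records refine the original $w$. It also follows that two vertex values of $f$ are equal or differ by at least $\delta_j$, and that equality requires the same integer variables.

Within one slice, $f$ cannot be constant on an edge. Otherwise the continuous parts of row $j$ and of $q-1$ other rows would be linearly dependent. Thus $f$ has a unique minimizer on each nonempty $Y_j(F)$.

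For an entry $z$, take the cut

$$
K=\{y:f(y)\le\gamma_j\},\qquad \gamma_j=f(z)-\delta_j .
$$

Uniqueness of the minimizer and the gap $\delta_j$ give (a). For (b), condition (3) gives $f(z)\ge b_j+3\Lambda\delta_j$, whereas $f\le b_j+\Lambda\delta_j$ on $X\cap C_j$.

At each stage $Q$ grows by a factor of at most $4\Lambda\Delta^3$, so all numbers retain polynomial length. Each entry of the record requires one mixed-integer linear program, and the basis is read off by Lemma 2. For fixed $a$, these programs are solvable in polynomial time [25]. Q.E.D.

The exact Radon number of $\mathbb Z^a$ is not determined here. Nor do we know whether $\tau_m(S)\le mh$ for every $m$, since our proof uses primality in (8).
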